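\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Asymptotically MDS Array BP-XOR Codes of Constant Rate Exist Exactly Above Logarithmic Height}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An array BP-XOR code spreads sums of $kb$ information symbols over $n$ nodes so that Belief Propagation (BP) recovers all symbols from any $k$ nodes. When a constant fraction $\delta$ of the nodes may straggle, constructions based on projection geometry add on the order of $n^2$ symbols per node to the ideal number $b$. We show that, for $b=o(\ln^2 n)$, the least possible addition is $(\kappa(\delta)+o(1))\ln n$. The constant $\kappa(\delta)$ is characterized by a hitting problem, and for instance $0.1\le\kappa(0.1)\le 0.100005$. Consequently, asymptotically MDS array BP-XOR codes of constant rate exist if and only if $b/\ln n\to\infty$, and the least $b$ that admits a fixed coding overhead $\epsilon$ is $(\kappa(\delta)+o(1))(\ln n)/\epsilon$. The converse holds for arbitrary codes, and the matching construction is randomized. We then require every coded task of a $K_1\times K_2$ matrix product to be a single multiplication. For fixed $\delta$ and $\epsilon$, a height $b$ of order $\ln(2K_1)\ln(2K_2)$ is shown to be necessary and sufficient. The resulting codes are decoded from every set of $k$ nodes with a number of subtractions linear in the size of the product. For products of bounded aspect ratio, encoding takes a constant number of block additions per task on average.
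\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ large} matrix product that is spread over a cluster finishes only when the slowest node does. Coded computation removes this dependence on \textit{stragglers} by assigning redundant tasks \cite{Lee}. Polynomial codes \cite{Yu} need the fewest possible task results, but the master has to interpolate them. Schemes derived from LT codes \cite{Luby}, such as sparse codes \cite{WLS} and factored LT codes \cite{PHN}, replace most or all of the interpolation by Belief Propagation (BP), also known as peeling. Their guarantees are probabilistic or empirical, and do not cover every set of stragglers.

Arslan \cite{Arslan} proposed array BP-XOR codes for hierarchical clusters, in which each of $n$ nodes has many cores. A node computes one column of the array, a core computes one symbol, and any $k$ columns must suffice for BP. The height of the array is thus the number of tasks per node. In this paper we determine how this height must grow when the number of stragglers is proportional to the size of the cluster and little computation may be wasted.

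\subsection{Array BP-XOR Codes}

Array BP-XOR codes were introduced by Wang \cite{Wang}. Paterson, Stinson and Wang \cite{PSW} showed that, for large $k$, Maximum Distance Separable (MDS) codes of this type with bounded symbol degree correct only a bounded number of column erasures. To accommodate scaling stragglers, Arslan \cite{Arslan18,Arslan} let the columns have average length $b'=(1+\epsilon)b$ instead of the MDS value $b$. He called a family \textit{asymptotically MDS} if the coding overhead $\epsilon$ tends to zero. His construction, which uses the Mojette transform, has
\begin{equation}\label{eq:moj}
\epsilon\approx\frac{(k-1)(2n-k)}{4b}.
\end{equation}
At constant rate it needs on the order of $n^2/\epsilon$ tasks per node. Zigzag-decodable codes \cite{SG,HN} are built on the same shift-and-add principle and also lengthen every column.

Some linear-time erasure codes come within $\epsilon$ of the MDS bound with a packet length that does not depend on $n$ \cite{AL}. Their decoders do more than peel the received sums. Any growth of the height with $n$ is therefore a price of the BP-XOR structure, and it is this price that we compute.

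\subsection{Motivation and Contributions}

Let the straggler fraction $(n-k)/n$ tend to a constant $\delta\in(0,1)$. Our main result, Theorem~\ref{thm:main}, shows that for $b=o(\ln^2n)$ the best array BP-XOR code has
\begin{equation}\label{eq:intro}
\epsilon=\big(\kappa(\delta)+o(1)\big)\frac{\ln n}{b},
\end{equation}
where $\kappa(\delta)>0$ is defined in Section~\ref{sec:const}. The theorem also gives bounds for larger $b$. It follows that asymptotically MDS codes exist if and only if $b/\ln n\to\infty$, and that a fixed overhead $\epsilon$ becomes feasible at height $(\kappa(\delta)+o(1))(\ln n)/\epsilon$. This is exponentially smaller than the height given by \eqref{eq:moj}. We also show that no choice of planar data region or projection directions improves the order of \eqref{eq:moj} when $\epsilon<1$.

Secondly, a coded symbol in \cite{Arslan} may cost several multiplications. We ask that it cost only one. For a product with $K_1\times K_2$ entries and fixed $\delta$ and $\epsilon$, Theorem~\ref{thm:rect} shows that the necessary and sufficient height is then of order $\ln(2K_1)\ln(2K_2)$, which is $\ln^2n$ for square products. The same codes are decoded with $O(K_1K_2)$ subtractions whichever nodes straggle. This is the linear decoding cost that \cite{Arslan} sought in the regime of scaling stragglers.

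Several ingredients are borrowed. The constant $\kappa$ comes from the hitting game of radio networks, whose logarithmic order is known \cite{BGI,ABLP,Newport}. That order would only give $b'=\Omega(\ln n)$. The main new step in the converse shows that logarithmically many symbols per column are \emph{wasted}, even if $b$ is far larger than $\ln n$. Our constructions use a variant of Luby's robust soliton distribution \cite{Luby}, analyzed in the Poisson model of Darling and Norris \cite{DN}. Tasks that multiply two sums of blocks are used as in \cite{PHN}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:overhead} bounds the coding overhead, and Section~\ref{sec:rect} treats single-product tasks. Section~\ref{sec:num} evaluates $\kappa$, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Coded Computation System Model}\label{sec:model}

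We write $[w]=\{1,\dots,w\}$ and $H_w=\sum_{j=1}^w1/j$, with $H_0=0$. Let $\mathbf A$ and $\mathbf B$ be split into column blocks $\mathbf A_1,\dots,\mathbf A_{K_1}$ and $\mathbf B_1,\dots,\mathbf B_{K_2}$, the blocks of each matrix having equal size. The \emph{information symbols} are the $N=K_1K_2$ entries $\mathbf A_x^\intercal\mathbf B_y$ of the product. The product structure plays no role before Section~\ref{sec:rect}. Until then, $V$ is any set of $N$ information symbols with values in an abelian group. For bit strings the group operation is XOR.

A \emph{coded symbol} is the sum of a subset $C\subseteq V$. We identify it with $C$ and call $|C|$ its degree. One BP step takes a received symbol with exactly one unknown member and recovers that member, using $|C|-1$ subtractions. There is no precode and no Gaussian elimination.

\begin{definition}
Let $1\le k<n$, $t=n-k$ and $b=N/k\ge1$. An $[n,k,t,b,b']$ array BP-XOR code consists of $n$ columns, the $i$th of which is a list of $b_i$ coded symbols, such that $b'=\frac1n\sum_ib_i$ and BP recovers $V$ from any $k$ columns. We call $b$ the height and $\epsilon=b'/b-1$ the coding overhead. The least value of $b'-b$ over all such codes is denoted by $\Delta(n,k,b)$.
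\end{definition}

The overhead can also be measured on the $k$ longest columns, as is done in \cite{Arslan}. Our lower bounds hold for the average column and our upper bounds hold for every column, so the results apply to both conventions.

We say that $C$ \emph{isolates} $W\subseteq V$ if $|C\cap W|=1$. A family of sets, such as a column, isolates $W$ if one of its members does. The following is the usual stopping set criterion \cite{Di}.

\begin{lemma}\label{lem:stop}
The set left unknown by BP is the largest set that the received symbols do not isolate. In particular, it can only shrink when symbols are added. Moreover, BP succeeds from every $k$ columns if and only if every nonempty $W\subseteq V$ is isolated by at least $t+1$ columns.
\end{lemma}

\begin{proof}
BP halts exactly when the unknown set is not isolated. If some member of a set $W$ is recovered, then the symbol that recovers the first such member isolates $W$. Hence the final unknown set contains every set that is not isolated. Finally, every $k$ columns isolate $W$ if and only if at most $k-1$ columns fail to do so.
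\end{proof}

\section{The Coding Overhead of Asymptotically MDS Array BP-XOR Codes}\label{sec:overhead}

\subsection{The Hitting Constant and the Main Theorem}\label{sec:const}

For $\delta\in[0,1)$, let $c_w(\delta)$ be the least expected size of a random family of subsets of $[w]$ that isolates each fixed nonempty $W\subseteq[w]$ with probability at least $\delta$. This is the value of a finite linear program, and it involves only a single column. We estimate it with a weighting that gives equal importance to all scales, in the spirit of \cite{ABLP}.

\begin{lemma}\label{lem:harm}
Give each nonempty $U\subseteq[w]$ the weight $\mu_w(U)=1/\big(|U|\binom{w}{|U|}\big)$. For every nonempty $C\subseteq[w]$,
\[
\mu_w\{U:U\cap C\neq\emptyset\}=H_{|C|},\qquad \mu_w\{U:|U\cap C|=1\}=1 .
\]
In particular, the total weight is $H_w$.
\end{lemma}

\begin{proof}
By the beta integral, $\mu_w(U)=\int_0^1p^{|U|}(1-p)^{w-|U|}\,dp/p$. With $c=|C|$, the two weights are therefore $\int_0^1(1-(1-p)^c)\,dp/p=H_c$ and $\int_0^1c(1-p)^{c-1}dp=1$.
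\end{proof}

\begin{theorem}\label{thm:kappa}
The following statements hold.
\begin{enumerate}
\item[(a)] As $w\to\infty$, the ratio $c_w(\delta)/\ln w$ converges to a continuous function $\kappa(\delta)$, uniformly on compact subsets of $(0,1)$.
\item[(b)] If $\tau>0$ solves $(1-e^{-\tau})/\tau=\delta$, then
\[
\delta\le\kappa(\delta)\le\min\Big\{\frac1\tau,\ \ln\frac1{1-\delta}\Big\}.
\]
\item[(c)] For $\delta\in(0,1)$, $\eta>0$ and all large $w$, there is a random family of subsets of $[w]$ that never has more than $(\kappa(\delta)+\eta)\ln w$ members and isolates each nonempty set with probability at least $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:kappa}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $n\to\infty$ with $t/n\to\delta\in(0,1)$, and let $b=b(n)\ge1$.
\begin{enumerate}
\item[(i)] If $\ln b=o(n)$, then
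\[
\Delta(n,k,b)\ge\big(\kappa(\delta)-o(1)\big)\ln\frac{n}{\ln(kb)} .
\]
\item[(ii)] If $b\le2^n$, then there is a code in which every column has length at most
\[
b+\big(\kappa(\delta)+o(1)\big)\ln n+O(\sqrt b).
\]
The $o(1)$ term is uniform in $b$, and the implied constant depends only on $\delta$.
\end{enumerate}
In particular, $\Delta(n,k,b)=(\kappa(\delta)+o(1))\ln n$ whenever $b=o(\ln^2n)$.
\end{theorem}

The two parts are proved in the next two subsections. We first record their consequences.

\begin{corollary}\label{cor:main}
Let $n\to\infty$ with $t/n\to\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Array BP-XOR codes of height $b=b(n)$ with coding overhead tending to zero exist if and only if $b/\ln n\to\infty$.
\item[(b)] If $\epsilon=\epsilon(n)$ is bounded and $\epsilon\ln n\to\infty$, then the least height of a code with overhead at most $\epsilon$ is $(\kappa(\delta)+o(1))(\ln n)/\epsilon$.
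\end{enumerate}
\end{corollary}

\begin{proof}
If $b=O(\ln n)$ along a subsequence, then part (i) keeps $\Delta/b$ away from zero along it. If $b/\ln n\to\infty$ and $b\le2^n$, then part (ii) gives $\Delta/b\to0$. If $b>2^n$, split $V$ into parts of sizes between $k2^{n-1}$ and $k2^n$ and encode them separately. This proves (a). Under the hypothesis of (b), all heights $b=O((\ln n)/\epsilon)$ are $o(\ln^2n)$. For them, the condition $\Delta\le\epsilon b$ reads $(\kappa(\delta)+o(1))\ln n\le\epsilon b$.
\end{proof}

\subsection{A Converse for Arbitrary Codes}

We look at the end of the decoding process. If the overhead is small, then few received symbols can involve the information symbols that are recovered last.

\begin{lemma}\label{lem:tail}
Consider an $[n,k,t,b,b']$ code, a set $S$ of $k$ columns and an integer $0\le w\le N$. There is a set $W\subseteq V$ of size $w$ that meets at most $w+\sum_{i\in S}b_i-N$ of the symbols in $S$. In particular, $\sum_{i\in S}b_i\ge N$.
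\end{lemma}

\begin{proof}
Run BP on $S$ one step at a time, and let $W$ consist of the last $w$ information symbols recovered. The first $N-w$ steps use $N-w$ distinct coded symbols, and none of them meets $W$.
\end{proof}

By Lemma~\ref{lem:stop}, many columns isolate each nonempty subset of $W$. This alone is no contradiction, because $W$ depends on $S$ and those columns might be the erased ones. However, a small $W$ is described by far fewer than $n$ bits. For most $S$, no such $W$ can therefore tell the received columns from the erased ones.

\begin{theorem}\label{thm:conv}
For every $[n,k,t,b,b']$ code, every integer $1\le w\le N$ and every $0<\eta<t/n$,
\begin{equation}\label{eq:conv}
b'-b\ \ge\ \big(1-wN^we^{-2\eta^2k}\big)\,c_w\Big(\frac tn-\eta\Big)-\frac wk .
\end{equation}
\end{theorem}

\begin{proof}
For $W\subseteq V$ of size $w$ and $s\in[w]$, let $x_i(W,s)\in[0,1]$ be the fraction of the $s$-subsets of $W$ that column $i$ isolates. Lemma~\ref{lem:stop} gives $\frac1n\sum_ix_i(W,s)>t/n$. Call a set $S$ of $k$ columns \emph{typical} if
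\[
\frac1k\sum_{i\in S}x_i(W,s)\ge\frac tn-\eta\qquad\text{for all such pairs }(W,s).
\]
Choose $S$ uniformly. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, a given pair violates this condition with probability at most $e^{-2\eta^2k}$. So $S$ is typical with probability at least $1-wN^we^{-2\eta^2k}$.

Fix a typical $S$ and take $W$ from Lemma~\ref{lem:tail}. Form a random family of subsets of $W$ as follows. Pick $i\in S$ uniformly, list the nonempty sets $C\cap W$ for $C$ in column $i$, and apply a uniform permutation of $W$ to the list. This family isolates any fixed $s$-subset of $W$ with probability $\frac1k\sum_{i\in S}x_i(W,s)\ge t/n-\eta$. Its expected size is thus at least $c_w(t/n-\eta)$. That expected size is $1/k$ times the number of symbols in $S$ that meet $W$. Hence
\[
\sum_{i\in S}b_i-N\ \ge\ k\,c_w(t/n-\eta)-w .
\]
The left side is nonnegative for every $S$, and its mean over all $S$ is $k(b'-b)$. Averaging gives \eqref{eq:conv}.
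\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By hypothesis, $M=n/\ln N$ tends to infinity. Take $\eta=1/\ln M$ and $w=\lfloor\eta^2k/(2\ln N)\rfloor$. Then $w\le k$ and $\ln w=(1-o(1))\ln M$. Also $wN^w\le N^{2w}\le e^{\eta^2k}$ and $\eta^2k\to\infty$, so the first factor in \eqref{eq:conv} tends to one. By Theorem~\ref{thm:kappa}(a), $c_w(t/n-\eta)=(\kappa(\delta)+o(1))\ln w$.
\end{proof}

\subsection{A Matching Construction}

Each column will have a \emph{bulk} part, which leaves only a few symbols unknown, and a \emph{tail} part, which recovers these. The bulk needs an LT code whose failure probability is small enough for a union bound over all sets of stragglers.

\begin{lemma}\label{lem:LT}
Let $1\le u_0\le M$ be integers and let $L>0$. There are a distribution $\mathcal D$ on subsets of $[M]$ and a number
\[
m\le M+54\sqrt{ML}+11L\log_2(4M/u_0)
\]
with the following property. If BP is run on a Poisson number, with mean $m$, of independent samples from $\mathcal D$, then it leaves $u_0$ or more symbols unknown with probability at most $Me^{-L}$.
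\end{lemma}

\begin{proof}
See Appendix~\ref{app:LT}.
\end{proof}

\begin{construction}\label{con:main}
Fix $\eta\in(0,1)$, choose $\delta'\in(\delta,1)$ with $\kappa(\delta')\le\kappa(\delta)+\eta$, and put
\[
\theta=\frac{\delta'-\delta}2,\qquad u_0=\Big\lceil\frac{\theta^2n}{\ln N}\Big\rceil,\qquad L=n+\ln(N+1).
\]
Let $n$ be large, so that $u_0\le N$, and take $\mathcal D$ and $m$ from Lemma~\ref{lem:LT} with $M=N$. Each column independently receives
\begin{itemize}
\item a bulk of $\big\lceil(m+\sqrt{2mL}+L)/k\big\rceil$ independent samples from $\mathcal D$, and
\item a tail of at most $(\kappa(\delta)+2\eta)\ln N$ symbols that isolates each nonempty set with probability at least $\delta'$, as provided by Theorem~\ref{thm:kappa}(c).
\end{itemize}
\end{construction}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix a set $S$ of $k$ columns. By Bernstein's inequality, a Poisson variable with mean $m$ exceeds $m+\sqrt{2mL}+L$ with probability at most $e^{-L}$. Outside this event, the Poisson sample of Lemma~\ref{lem:LT} can be taken from the bulks in $S$. Those bulks therefore leave $u_0$ or more symbols unknown with probability at most $(N+1)e^{-L}=e^{-n}$. The probability that this happens for some $S$ is at most $(2/e)^n$.

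For large $n$ we have $t/n\le\delta'-\theta$. By Hoeffding's inequality, a fixed nonempty $W$ is isolated by at most $t$ tails with probability at most $e^{-2\theta^2n}$. There are at most $N^{u_0-1}\le e^{\theta^2n}$ nonempty sets of size less than $u_0$. So, with probability at least $1-e^{-\theta^2n}$, each of them is isolated by at least $t+1$ tails.

Suppose that both good events occur. For every $S$, the set left unknown by BP has size less than $u_0$ and is isolated by no column of $S$. It is therefore empty.

It remains to bound the column length. Since $b\le2^n$, we have $L=O(k)$. Also $N/u_0\le b\ln N/\theta^2$. Hence $m/k$, and with it the length of the bulk, is at most
\[
b+O\big(\sqrt b+\ln\ln n+\ln(1/\theta)\big).
\]
The tail has length at most $(\kappa(\delta)+2\eta)(\ln n+\ln b)$. For large $n$ the total is at most $b+(\kappa(\delta)+3\eta)\ln n+O(\sqrt b)$, with a constant that depends only on $\delta$. Since $\eta$ was arbitrary, the claim follows.
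\end{proof}

\subsection{The Limit of Discrete Geometry Constructions}

Call a code a \emph{projection code} if $V$ is a set of points in the real plane, the columns correspond to $n$ distinct directions, and each column lists the sums along all lines of its direction that meet $V$. Mojette codes on any data region are of this form. Lemma~\ref{lem:tail} shows that their quadratic overhead cannot be avoided.

\begin{theorem}\label{thm:proj}
There is an absolute constant $c>0$ such that every $[n,k,t,b,b']$ projection code satisfies
$b'-b\ge\min\{b,\lfloor ck^3\rfloor/k\}$. Thus, for large $k$, an overhead $\epsilon<1$ requires $b=\Omega(k^2/\epsilon)$.
\end{theorem}

\begin{proof}
By the Szemer\'edi--Trotter theorem \cite{ST}, $w$ points and $m$ lines have at most $C(w^{2/3}m^{2/3}+w+m)$ incidences, where $C$ is absolute. Put $c=(6C)^{-3}$ and $w=\min\{N,\lfloor ck^3\rfloor\}$. We may assume that $w\ge1$. Given $S$, take $W$ from Lemma~\ref{lem:tail}, and let $m$ be the number of lines of $S$ that meet $W$. These lines have $kw$ incidences with $W$. If $m<2w$, then $kw\le5Cw^{4/3}\le\frac56kw$, which is impossible. Hence $m\ge2w$, and Lemma~\ref{lem:tail} gives $\sum_{i\in S}b_i-N\ge w$. Now average over $S$.
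\end{proof}

\section{End-to-End Cost with Single-Product Tasks}\label{sec:rect}

We return to the matrix product, so that $V=[K_1]\times[K_2]$. A coded symbol whose support is a rectangle $I\times J$ equals
\[
\Big(\sum_{x\in I}\mathbf A_x\Big)^{\!\intercal}\Big(\sum_{y\in J}\mathbf B_y\Big).
\]
Whatever its degree, a core computes it from two blocks with one multiplication, just as for an uncoded task. A \emph{single-product code} is an array BP-XOR code all of whose symbols are rectangles. For example, the shaded cells in the code tables of \cite{Arslan} are the symbols that are not rectangles.

The linear decoding cost in \cite{Arslan} rests on a bounded maximum degree $\sigma$. This route is closed when $t/n\to\delta\in(0,1)$ and $\epsilon$ is bounded. Indeed, Lemma~\ref{lem:stop} applied to singletons gives $\sigma nb'\ge(t+1)N$, so $\sigma=\Omega(n)$. A decoder, however, pays only for the symbols that it uses. We show that these can have bounded \emph{average} degree for every set of stragglers. All costs below count operations on data blocks. The decoding schedule depends only on the code and the set of stragglers, and the index computations that find it are not counted.

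\begin{theorem}\label{thm:rect}
Let $K_1\ge K_2\ge1$ and $N=K_1K_2=kb$.
\begin{enumerate}
\item[(i)] Every single-product $[n,k,t,b,b']$ code satisfies
\[
b'\ge\frac{t+1}{n}\,H_{K_1}H_{K_2}.
\]
\item[(ii)] For all $\delta\in(0,1)$ and $\epsilon>0$ there is a constant $C$ with the following property. If $t\le\delta n$ and $b\ge CH_{K_1}H_{K_2}$, then there is a single-product code such that
\begin{itemize}
\item every column has length at most $(1+\epsilon)b$;
\item from any $k$ columns, BP recovers the product with at most $CN$ block subtractions, arranged in at most $C\ln N$ rounds of simultaneous BP steps;
\item the inputs of all tasks can be formed with at most $CK_1^2$ block additions and subtractions.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), give each nonempty rectangle $X\times Y$ the weight $\mu_{K_1}(X)\mu_{K_2}(Y)$. The total weight is $H_{K_1}H_{K_2}$. A symbol $I\times J$ isolates $X\times Y$ if and only if $I$ isolates $X$ and $J$ isolates $Y$. By Lemma~\ref{lem:harm}, the rectangles that it isolates have total weight at most one. Each nonempty rectangle is isolated by at least $t+1$ of the $nb'$ symbols, and (i) follows. Part (ii) is proved in Appendix~\ref{app:rect}.
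\end{proof}

Suppose that $t/n\to\delta$, that $\epsilon$ is fixed and that $K_1/K_2$ is bounded. Then $H_{K_1}H_{K_2}=\Theta(\ln^2(kb))$, so a height of order $\ln^2n$ is necessary and sufficient. At such a height the cluster runs $O(N)$ tasks, each of which receives two blocks, performs one multiplication and returns one block. The master performs $O(N)$ block additions and subtractions in encoding and decoding together, and it never multiplies or divides. The scheme therefore works over any ring.

\section{Numerical Values of the Constant}\label{sec:num}

Table~\ref{tab:kappa} evaluates Theorem~\ref{thm:kappa}(b), with the upper bounds rounded up. The ratio of the lower bound $\delta$ to the upper bound $1/\tau$ is $1-e^{-\tau}$, which approaches one exponentially fast in $1/\delta$. At the $10\%$ straggler ratio considered in \cite{Arslan}, the leading constant in \eqref{eq:intro} is thus known to within $5\times10^{-6}$. These figures concern the leading term only. We have not optimized the lower-order terms of Construction~\ref{con:main}, and they dominate at practical cluster sizes.

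\begin{table}[h]
\centering
\caption{Bounds on the hitting constant}\label{tab:kappa}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Straggler fraction $\delta$ & $0.1$ & $0.2$ & $0.25$ & $0.5$ & $0.75$\\
\hline\hline
Lower bound on $\kappa(\delta)$ & $0.1$ & $0.2$ & $0.25$ & $0.5$ & $0.75$\\
\hline
Upper bound on $\kappa(\delta)$ & $0.100005$ & $0.2015$ & $0.2551$ & $0.628$ & $1.387$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

For a constant fraction of stragglers, we have determined to first order the least height of an array BP-XOR code with a fixed coding overhead. It is logarithmic in the size of the cluster, whereas projection codes need a quadratic height. Requiring one multiplication per task raises the height for square products to order $\ln^2n$, and linear encoding and decoding costs are attainable at that height.

Some questions remain. When $b$ is much larger than $\ln^2n$, the two bounds of Theorem~\ref{thm:main} differ because of the term $O(\sqrt b)$, and we do not determine the order of $\Delta$ there. We have no closed form for $\kappa(\delta)$. Finally, our constructions are random, and explicit codes of the same height would be of interest.

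\appendices

\section{Proof of Theorem \ref{thm:kappa}}\label{app:kappa}

Define $\kappa(\delta)=\liminf_{w\to\infty}c_w(\delta)/\ln w$. We prove (b), then continuity, then (c), and finally that the limit exists.

\emph{Part (b).} By Lemma~\ref{lem:harm}, a family with $f$ members isolates sets of total weight at most $f$. Taking expectations gives $c_w(\delta)\ge\delta H_w$.

Next, let $a=\ln\frac1{1-\delta}$, and include each nonempty $C$ independently a Poisson number of times with mean $a\mu_w(C)$. By Lemma~\ref{lem:harm}, the number of members that isolate a given nonempty $W$ is Poisson with mean $a$. Hence
\begin{equation}\label{eq:poisson}
c_w(\delta)\le H_w\ln\frac1{1-\delta}.
\end{equation}

For the remaining bound we use a nested family, as in the decay strategy of \cite{BGI}. Let $E_1,\dots,E_w$ be independent exponential variables with mean one, and let $\phi$ be uniform on $[0,\tau)$ and independent of them. Take $[w]$ together with the nonempty sets among $\{v:E_v>\phi+j\tau\}$, $j\ge0$. The expected size is $1+\E[\max_vE_v]/\tau=1+H_w/\tau$. Singletons are always isolated. If $|W|\ge2$, then the gap $X$ between the two largest $E_v$ with $v\in W$ is exponential with mean one. Some threshold falls in this gap with probability $\E\min\{1,X/\tau\}=(1-e^{-\tau})/\tau=\delta$, and then $W$ is isolated. This proves (b).

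\emph{Continuity.} The function $c_w$ is nonnegative and nondecreasing. It is convex, because random families can be mixed. For $\alpha<\beta<1$, its slope on $[0,\alpha]$ is therefore at most $c_w(\beta)/(\beta-\alpha)$. By \eqref{eq:poisson}, the functions $c_w/\ln w$ with $w\ge2$ have a common Lipschitz constant on $[0,\alpha]$. So $\kappa$ is continuous, and pointwise convergence will imply uniform convergence on compact sets.

\emph{Part (c).} We denote the large ground set by $[N]$. Choose $\delta_1\in(\delta,1)$ with $\kappa(\delta_1)<\kappa(\delta)+\eta/2$, and an integer $A$ with $3/A\le\delta_1-\delta$. Then choose $w>A^2$ such that $\lambda=w/A^2$ satisfies
\begin{equation}\label{eq:seed}
c_w(\delta_1)/\ln\lambda<\kappa(\delta)+\eta/2 .
\end{equation}
Let $\mathcal F$ be a random family that attains $c_w(\delta_1)$. We may assume that it has no repeated members. After applying a uniform permutation of $[w]$, we may also assume that its law is permutation invariant.

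Put $D=\lceil\ln N/\ln\lambda\rceil$. For $j=0,\dots,D-1$, independently draw a copy $\mathcal F_j$ of $\mathcal F$ and a partial map $\varphi_j:[N]\to[w]$. The map keeps each element independently with probability $\lambda^{-j}$, and sends the kept elements to independent uniform points. Our family lists all preimages $\varphi_j^{-1}(C)$ with $C\in\mathcal F_j$.

Fix $W\subseteq[N]$ of size $s\ge1$. If $s\le A\lambda$, let $j=0$. Otherwise let $j$ satisfy $A\lambda^j<s\le A\lambda^{j+1}$, so that $j<D$. The image $U=\varphi_j(W)$ is empty with probability at most $e^{-A}\le1/A$.

Condition on $\varphi_j$, with $U\ne\emptyset$. With probability at least $\delta_1$, some $C\in\mathcal F_j$ meets $U$ in a single point. In that case pick $u$ uniformly among the points that arise in this way. By invariance, $u$ is uniform on $U$. The set $W$ is isolated unless $u$ has several preimages in $W$. The fraction of such points in $U$ is at most the fraction of the kept elements of $W$ that share their image with another element of $W$. Given that $Y$ elements of $W$ are kept, the latter fraction has mean at most $Y/w$. Moreover, $\E Y/w=s\lambda^{-j}/w\le A\lambda/w=1/A$. Altogether, $W$ is isolated with probability at least $\delta_1-2/A$.

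The size of the family is a sum of $D$ independent, identically distributed variables with mean $c_w(\delta_1)$. By \eqref{eq:seed} and the law of large numbers, for large $N$ it exceeds $(\kappa(\delta)+\eta)\ln N$ with probability at most $1/A$. In that event we output the empty family instead. The isolation probability remains at least $\delta_1-3/A\ge\delta$, which proves (c).

\emph{Part (a).} Part (c) gives $\limsup_Nc_N(\delta)/\ln N\le\kappa(\delta)+\eta$ for every $\eta>0$. Hence the limit exists. \qed

\section{Proof of Lemma \ref{lem:LT}}\label{app:LT}

We superpose the following independent Poisson collections of random subsets of $[M]$.
\begin{itemize}
\item \emph{Soliton part.} Uniform singletons with mean number $1$, and for each $d=2,\dots,M$, uniform $d$-subsets with mean number $M/(d(d-1))$.
\item \emph{Reserve part.} For each power of two $a$ with $u_0\le a<2M$, sets that contain every element independently with probability $1/a$, with mean number $11(\sqrt{aL}+L)$.
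\end{itemize}
The result is a Poisson number of independent samples from a mixture distribution $\mathcal D$. The soliton part has mean size $M$. There are at most $\log_2(4M/u_0)$ values of $a$, and $\sum_a\sqrt a\le\sqrt{2M}/(1-2^{-1/2})$. This gives the stated bound on $m$.

The numbers of copies of the various sets $C$ are independent Poisson variables, whose means depend only on $|C|$. For $|U|=u$ and $v\in U$, let $\Lambda(u)$ be the mean number of symbols with $C\cap U=\{v\}$. A set $C\ni v$ of size $d\ge2$ has soliton mean
\[
\frac{M}{d(d-1)\binom Md}=\frac1{(d-1)\binom{M-1}{d-1}}=\mu_{M-1}(C\setminus\{v\}),
\]
where $[M]\setminus\{v\}$ is identified with $[M-1]$. By Lemma~\ref{lem:harm}, the soliton part contributes $1/M+H_{M-1}-H_{u-1}\ge\ln(M/u)$ to $\Lambda(u)$. For $u\ge u_0$, the reserve layer with $u\le a<2u$ contributes
\[
11(\sqrt{aL}+L)\,\frac1a\Big(1-\frac1a\Big)^{u-1}\ge\frac{11}{2e}\Big(\sqrt{\frac Lu}+\frac Lu\Big).
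\]
Therefore, for $u_0\le u\le M$,
\begin{equation}\label{eq:hazard}
\Lambda(u)\ge\ln(M/u)+g,\qquad\text{where } g=2\sqrt{L/u}+L/u .
\end{equation}

We now expose the symbols gradually. Start from $U=[M]$, and call $v\in U$ \emph{ready} if some symbol satisfies $C\cap U=\{v\}$. As long as there is a ready element, remove the smallest one from $U$. A ready element stays ready until it is removed, and the final $U$ is the set that BP leaves unknown.

Let $Z_u$ be the number of elements of $U$ that are not ready when $|U|=u$. Then $Z_M$ is binomial with parameters $M$ and $e^{-\Lambda(M)}$. Suppose that $U$ shrinks to $U'$, of size $u$. For each $v$ that is not yet ready, we examine the sets $C$ with $C\cap U'=\{v\}\neq C\cap U$. These classes of sets are disjoint, and each has total mean $\Lambda(u)-\Lambda(u+1)$. None of their members was examined earlier, since every set examined earlier meets $U$ in at most one element. So, given the past, each of the $Z_{u+1}$ elements independently fails to become ready with probability $e^{-(\Lambda(u)-\Lambda(u+1))}$.

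Continue this Markov chain with the same transitions after the process stops. Then $Z_u$ is binomial with parameters $M$ and $e^{-\Lambda(u)}$, and stopping at size $u$ implies $Z_u=u$. For $u\ge u_0$, \eqref{eq:hazard} gives $\E Z_u\le ue^{-g}$, and hence
\[
\Pr(Z_u\ge u)\le e^{-gu}\,\E e^{gZ_u}\le\exp\big(-u(g-1+e^{-g})\big)\le\exp\Big(-\frac{ug^2}{2+g}\Big)\le e^{-L}.
\]
The third step uses $e^{-g}\ge(2-g)/(2+g)$, and the last uses $g(g-L/u)\ge4L/u$. Summing over $u$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:rect}(ii)}\label{app:rect}

Put $\zeta=1/256$. Choose an integer $j_0\ge0$ such that
\begin{equation}\label{eq:j0}
\sum_{j\ge j_0}16(j+1)(j+3)2^{-j}\le\epsilon/4,
\end{equation}
and let $\gamma=\zeta2^{-j_0-1}$. We take $C$ sufficiently large in terms of $\delta$ and $\epsilon$. Then $b$, $N$ and $K_1\ge\sqrt N$ are all large. The code has two independent random stages. We fix a set $S$ of $k$ columns and show that each stage fails for $S$ with probability at most $e^{-n}$.

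\subsection{The First Stage}

Apply Lemma~\ref{lem:LT} with $u_0=1$ and $L=\ln(4M/\gamma)$, where the constant $M$ is so large that $m\le(1+\epsilon/4)M$. The failure probability in the lemma is then at most $\gamma/4$. Cut each set $[K_1]\times\{y\}$ into groups of $M$ entries, discarding fewer than $M$ entries. This produces $Q$ groups with $N/(2M)\le Q\le N/M$, and it discards at most $MK_2\le\gamma N/2$ entries. A first-stage symbol is a sample from $\mathcal D$ inside a uniformly chosen group. It is a rectangle of degree at most $M$. Each column receives $\lceil(1+\epsilon/2)b\rceil$ independent symbols of this kind.

A Poisson number of such symbols, with mean $Qm\le(1+\epsilon/4)N$, supplies the groups with independent samples as in Lemma~\ref{lem:LT}. By Hoeffding's inequality, more than $\gamma Q/2$ groups fail with probability at most $e^{-\gamma^2Q/8}$. The columns of $S$ hold at least $(1+\epsilon/2)N$ symbols, and the Poisson number exceeds this with probability exponentially small in $N$. Since $N\ge(1-\delta)Cn$, the two probabilities sum to at most $e^{-n}$ for large $C$. Otherwise, at most $\gamma N$ entries remain unknown. The stage takes at most $MN$ subtractions and $M$ rounds.

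\subsection{The Second Stage}

For $r=1,2$, choose a prime $P_r$ with $K_r\le P_r\le2K_r$, and regard $[K_r]$ as a subset of $\mathbb Z_{P_r}$. A \emph{random progression} of length $\ell\le P$ in $\mathbb Z_P$ is a set $\{x_0+ai:0\le i<\ell\}$, where $x_0$ and $a\ne0$ are independent and uniform. It contains a given point with probability $\ell/P$. Given this, it contains another given point with probability $(\ell-1)/(P-1)\le\ell/P$.

A \emph{shape} is a pair $(\ell_1,\ell_2)$ of powers of two, including $1$, with $\ell_r\le P_r$. A random rectangle of that shape is the product of two independent random progressions of lengths $\ell_1$ and $\ell_2$, intersected with $V$. \emph{Layer} $j$ consists of the shapes with $\ell_1\ell_2=2^j$, of which there are at most $j+1$. Put
\[
\pi_j=\frac{2^j}{P_1P_2},\qquad j_1=\lfloor\log_2P_1\rfloor+\lfloor\log_2P_2\rfloor,\qquad\lambda=\frac{8n}{\zeta},\qquad
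m_j=\Big\lceil\frac{4\lambda}{k}+\frac{4(j+3)}{k\pi_j}\Big\rceil .
\]
Note that $j_1>j_0$ and $\pi_{j_1}>1/4$. For $j_0\le j<j_1$, each column receives $m_j$ independent random rectangles of every shape in layer $j$. We have $1/(k\pi_j)\le4b/2^j$. By \eqref{eq:j0}, the stage adds at most
\[
\frac{\epsilon b}4+\Big(1+\frac{4\lambda}k\Big)(1+\log_2P_1)(1+\log_2P_2)
\]
symbols to a column. The second term is $O(H_{K_1}H_{K_2})$. For large $C$, the total column length is thus at most $(1+\epsilon)b$.

The decoder spends one round on each layer, in increasing order. Let $W_j$ be the unknown set before layer $j$. The round recovers every $v$ such that some symbol of that layer in $S$ meets $W_j$ exactly in $v$. Put $z_j=\pi_j|W_j|$. We condition on a successful first stage, so that $z_{j_0}\le2^{j_0}\gamma=\zeta/2$.

\emph{Most unknown entries have a suitable shape.} Suppose that $z_j\le\zeta$. For $v=(x,y)\in W_j$, let $d_1(v)$ count the members of $W_j$ with second coordinate $y$, and let $d_2(v)$ count those with first coordinate $x$. A member of the first kind and a member of the second kind together determine $v$. Hence
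\[
\sum_{v\in W_j}d_1(v)d_2(v)\le|W_j|^2 .
\]
Call $v$ \emph{good} if $64\pi_jd_1(v)d_2(v)\le1$. At most $64\pi_j|W_j|^2$ members of $W_j$ are not good.

Let $v$ be good. For $r=1,2$, let $L_r$ be the largest power of two $\ell\le P_r$ that satisfies $d_r(v)(\ell-1)/(P_r-1)\le1/4$. The value $\ell=1$ qualifies, and so does every power of two up to $P_r/(4d_r(v))$. Hence $L_r\ge P_r/(8d_r(v))$, and so $L_1L_2\ge\pi_jP_1P_2=2^j$. We can therefore assign to $v$ a shape in layer $j$ with $\ell_1\le L_1$ and $\ell_2\le L_2$.

A random rectangle of this shape contains $v$ with probability $\pi_j$. Given this, the expected number of other members of $W_j$ that it contains is at most $\frac14+\frac14+z_j\le\frac34$. The three terms account for the members that share $y$, share $x$, and share neither coordinate with $v$. So the rectangle meets $W_j$ exactly in $v$ with probability at least $\pi_j/4$.

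Let $R_j$ be the number of good entries that round $j$ does not recover. Since $\pi_{j+1}=2\pi_j$ and $z_j\le1/256$,
\begin{equation}\label{eq:rec}
z_{j+1}\le128z_j^2+2\pi_jR_j\le z_j/2+2\pi_jR_j .
\end{equation}
If some $z_j$ exceeds $\zeta$, we set $R_j=0$ from the first such index on.

\emph{The misses of all layers are bounded together.} Condition on the earlier layers, and suppose that no $z_i$ with $i\le j$ exceeds $\zeta$. For a single rectangle, the events that it meets $W_j$ exactly in $v$ are disjoint for different $v$. So a given set $T$ of good entries is missed entirely with probability at most $e^{-\Lambda_j|T|}$, where
\[
\Lambda_j=km_j\pi_j/4\ge\lambda\pi_j+j+3 .
\]
Put $\theta=\lambda\pi_j$, and expand $e^{\theta R_j}=(1+(e^\theta-1))^{R_j}$ as a sum over the sets $T$ that are missed entirely. This gives the conditional bound
\[
\E e^{\theta R_j}\le\big(1+(e^\theta-1)e^{-\Lambda_j}\big)^{|W_j|}
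\le\exp\big(|W_j|\,\theta e^{\theta-\Lambda_j}\big)\le\exp\big(\lambda\zeta e^{-j-3}\big).
\]
The final bound also holds when $R_j$ has been set to zero. Since $\sum_{j\ge0}e^{-j-3}<1/8$, iterating it gives $\E\exp(\lambda\sum_j\pi_jR_j)\le e^{\lambda\zeta/8}$. By Markov's inequality,
\[
\Pr\Big(\sum_j\pi_jR_j>\zeta/4\Big)\le e^{-\lambda\zeta/8}=e^{-n}.
\]

Outside this event, induction on \eqref{eq:rec} shows that $z_j\le\zeta$ for all $j_0\le j\le j_1$. Summing \eqref{eq:rec} then gives $\sum_jz_j\le2\zeta$. As $\pi_{j_1}>1/4>\zeta$, the set $W_{j_1}$ is empty, so decoding is complete. Round $j$ recovers at most $|W_j|$ entries, each from a symbol of degree at most $2^j$. The stage therefore takes at most
\[
\sum_j2^j|W_j|=P_1P_2\sum_jz_j\le8\zeta N\le N
\]
subtractions, in at most $j_1\le\log_2(4N)$ rounds.

\subsection{All Straggler Sets and the Encoding Cost}

There are $\binom nk\le2^{n-1}$ sets $S$. With probability at least $1-(2/e)^n>0$, both stages succeed for all of them. This proves the claims about decoding.

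The inputs of a first-stage task take fewer than $M$ additions. For the second stage, set $\mathbf A_x=0$ for $x\in\mathbb Z_{P_1}\setminus[K_1]$. For each $a\neq0$, compute the prefix sums of $\mathbf A_0,\mathbf A_a,\dots,\mathbf A_{(2P_1-1)a}$, with indices taken modulo $P_1$. This takes at most $2P_1^2$ additions in all, and the sum over any progression is a difference of two prefix sums. We do the same for $\mathbf B$. There are at most $(1+\epsilon)nb=O(N)$ tasks, so the total is $O(K_1^2+K_2^2+N)=O(K_1^2)$. \qed

\end{document}
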